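# HOW FAST CAN REGULARIZED LOGIT BOOSTING CLASSIFY?

Claude

*Autonomous unpublished manuscript*

In their rejoinder to the discussion of three papers on the consistency of boosting, Lugosi and Vayatis [13] state a rate of convergence for $\ell_1$-regularized boosting under Tsybakov's noise condition with parameter $\alpha$. Such rates are proved by first estimating the conditional probability well. Freund and Schapire [11] object in the same discussion that a classifier needs only a sign. This note asks how far the rate can be improved when that objection is taken seriously.

Consider the logit cost, decision stumps in a fixed dimension $d\ge2$, and bounded additive log-odds of bounded variation. We show that the worst-case excess error of optimally tuned regularized boosting is

$$n^{-3/(9-5\alpha)+o(1)},\qquad 0<\alpha\le 1 .$$

For $\alpha=1$ the exponent is $3/4$, while the comparison theorems give $2/3$. The upper bound extends to trees of bounded size. More generally, we improve on the comparison exponent for every VC base class, in terms of the discrepancy of the class. For each discrepancy exponent $1/2-1/(2V)$, $V=2,3,\dots$, we construct a base class on which the new rate is sharp when $\alpha\le2/(V+1)$. The lower bounds use discrete distributions that depend on $n$, and they hold for all values of the regularization parameter simultaneously.

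**1. Setting and results.** Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\{\pm1\}$. Write
$$\eta(x)=\mathbb P(Y=1\mid X=x)=\pi(f^*(x)),\qquad \pi(s)=1/(1+e^{-s}).$$
A function $f$ predicts $+1$ where $f\ge0$. Its probability of error is $L(f)$, and $L^*$ is the Bayes error.

Given a class $\mathcal G$ of $\{\pm1\}$-valued functions, let $\|f\|$ be the infimum of $\sum|w_j|$ over finite representations $f=\sum w_jg_j$ with $g_j\in\mathcal G$. Regularized boosting returns a minimizer $\hat f$ of

$$\sum_{i=1}^n\log\bigl(1+e^{-Y_if(X_i)}\bigr)+\lambda\|f\|. \tag{1}$$

Let $\mathcal M_n$ be the set of all minimizers of (1) for all $\lambda\ge0$. By Lagrange duality it contains every minimizer of the empirical cost under a constraint $\|f\|\le R$. The usual measurability conditions are understood.

For $B\ge1$ and $0<\alpha\le1$, let $\mathcal P(B,\alpha)$ consist of the distributions with the following two properties.

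A1. On every finite set, $f^*$ agrees with a function of norm at most $B$.

A2. $\mathbb P\{|f^*(X)|<s^{1-\alpha}/B\}\le s^\alpha$ for $0<s\le1$.

Condition A2 is Tsybakov's [19]. For stumps, which we take to include the constants, A1 covers the bounded additive functions with components of bounded variation. We measure the size of the base class as follows.

ASSUMPTION D($p$), $1\le p<2$. The class $\mathcal G$ has finite VC dimension, and there is a constant $K$ such that any points $x_1,\dots,x_m$ admit signs $\varepsilon_1,\dots,\varepsilon_m$ with
$$\sup_{g\in\mathcal G}\Bigl|\sum_i\varepsilon_ig(x_i)\Bigr|\le Km^{1-1/p}(1+\log m)^K .$$

Repeated points can be given opposite signs, so only distinct points matter. Axis-parallel boxes in $\mathbb R^d$ have polylogarithmic discrepancy; see [16]. Hence stumps, and trees with a bounded number of leaves, satisfy D(1). By Matoušek's theorem [15], a class with $O(m^V)$ traces on $m$ points, $V>1$, has discrepancy $O(m^{1/2-1/(2V)})$. It therefore satisfies D($p$) with $p=2V/(V+1)$. Define

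$$\rho_p(\alpha)=\frac{2+p}{(2+p)^2-(2+3p)\alpha},\qquad\text{so that}\qquad\rho_1(\alpha)=\frac3{9-5\alpha}.$$

THEOREM 1. *Let $\mathcal G$ satisfy* D($p$), *let $0<\alpha\le1$, and put*
$$\rho=\min\Bigl\{\rho_p(\alpha),\ \frac{2+p}{4p(2-\alpha)}\Bigr\}.$$
*There are constants $C$ and $\kappa$, depending only on $\mathcal G$, $p$, $B$ and $\alpha$, such that for $n\ge3$ any minimizer of* (1) *with $\lambda=n^{1-\rho(2-\alpha)}\log^\kappa n$ satisfies*
$$\sup_{\mathcal P(B,\alpha)}\bigl(\mathbb EL(\hat f)-L^*\bigr)\le Cn^{-\rho}\log^Cn .$$

THEOREM 2. *Consider either of the following cases.*

(a) *$\mathcal G$ is the class of stumps on $\mathbb R^d$ with $d\ge2$, $p=1$ and $0<\alpha\le1$.*

(b) *$V\ge2$ is an integer, $p=2V/(V+1)$, $0<\alpha<1$, and $\mathcal G$ is the countable class of Section* 6, *which satisfies* D($p$).

*For $B\ge5$ and every $\rho>\rho_p(\alpha)$, there are distributions $P^{(n)}\in\mathcal P(B,\alpha)$ under which*
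$$\mathbb P\bigl\{L(f)-L^*\ge n^{-\rho}\text{ for all }f\in\mathcal M_n\bigr\}\to1 .$$

The minimum in Theorem 1 equals $\rho_p(\alpha)$ exactly when $\alpha\le2-p$. Thus the two exponents agree throughout case (a), and in case (b) for $\alpha\le2/(V+1)$.

REMARKS.

1. Blanchard, Lugosi and Vayatis [6] and Bartlett, Jordan and McAuliffe [5] bound the excess cost and then apply a comparison theorem. When the convex hull of $\mathcal G$ has entropy of order $\epsilon^{-p}$, this route gives the exponent
$$\frac{2}{(2+p)(2-\alpha)}. \tag{2}$$
Corollary 1 of [13] has the exponent (2) with $p=2V_d/(V_d+2)$, where $V_d\le2\log_2(2d)$. The entropy bounds used for additive total variation models [18] allow $p=1$. Both terms of the minimum in Theorem 1 are strictly larger than (2), because $\alpha p(2-p)>0$ and $(2+p)^2>8p$. Unlike that corollary, Theorem 1 is in expectation, tunes $\lambda$ to $\alpha$, and does not track the dependence on $d$.

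2. The penalty in Theorem 1 is polynomially smaller than the usual one, so the estimate is allowed to fit noise. We show that the fitted noise is rarely large. The use of tail bounds to obtain fast rates follows Audibert and Tsybakov [3]. Pointwise bounds for total variation estimates are known on the line [21], but the examples below show that large local errors do occur in the plane.

3. Designs on which the Lasso has poor squared error for every $\lambda$ appear in [10] and [17]. Our examples start from Zhang's observation [20] that an $\ell_1$ penalty lets weight move freely between basis functions that agree. If they agree on most of the distribution, the weight spent on noise there can be reused elsewhere at no cost.

4. Theorem 2 is a limitation of the method. For example, in the additive model with $\alpha=1$, the function $f^*$ is uniformly within $1/(2B)$ of an additive step function with boundedly many steps. The Bayes rule then lies in a fixed VC class, and empirical error minimization attains $O(\log n/n)$ [14].

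Below, $n$ is large, $c$ and $C$ are positive constants, and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ for $a\le Cb\log^Cn$.

**2. Making the noise symmetric.** Under symmetric noise and a symmetric loss, the fitted noise has mean zero. Label noise is skewed, so we replace it by Gaussian noise, with a small error against every base classifier. For thresholds on the line, approximations of this kind go back to Komlós, Major and Tusnády [12]; multivariate versions are reviewed in [7]. We prove the form that we need. Stein kernels were used for strong approximation in [8], and together with random replacement of coordinates in [9].

PROPOSITION 3. *Let $\mathcal A\subset\{\pm1\}^n$ have at most $n^C$ elements. Suppose that $a_i=\langle x_a,y_i\rangle$ for vectors with $|x_a|\le\gamma$ and $|y_i|\le1$. Let $\xi_i$ be independent centered Bernoulli variables with parameters $\eta_i\in[c,1-c]$ and variances $\sigma_i^2$. Then $\xi$ can be coupled with a vector $G$ of independent $N(0,\sigma_i^2)$ variables so that*
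$$\mathbb E\max_{a\in\mathcal A}|\langle a,\xi-G\rangle|\lesssim\gamma .$$

PROOF. By Kantorovich duality it suffices to show $|\mathbb EF(\xi)-\mathbb EF(G)|\lesssim\gamma$ for every $F$ that is 1-Lipschitz for the seminorm $\max_a|\langle a,\cdot\rangle|$. After mollifying, we may take $F$ smooth, with bounded second derivatives and $\nabla F\in\operatorname{conv}(\pm\mathcal A)$.

*Step 1.* We find matrices $T_1,\dots,T_n$ with
$$T_i+T_i^\top=2e_ie_i^\top,\qquad\max_a\sum_i|T_ia|^2\le4(1+2\gamma^2\log n). \tag{3}$$
By the minimax theorem, we may replace the maximum by an average with arbitrary weights $\mu_a$ and let the $T_i$ depend on the weights.

Let $M=\sum\mu_aaa^\top$ have eigenvalues $n\ge\omega_1\ge\dots\ge\omega_n\ge0$ and orthonormal eigenvectors $v_j$. In this basis, take $T_i$ upper triangular, with entries $v_j(i)^2$ on the diagonal and $2v_j(i)v_k(i)$ above it. Let $\Pi_x$ project on the eigenvectors with $\omega_j>x$, and let $h(x)$ be its diagonal in the standard basis. Then
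$$\sum_{a,i}\mu_a|T_ia|^2\le4\sum_{i,j,k}\min(\omega_j,\omega_k)\,v_j(i)^2v_k(i)^2=4\int_0^n|h(x)|^2\,dx .$$

Let $U$ have rows $\sqrt{\mu_a}\,x_a$ and let $W$ have columns $y_i$, so that $M=(UW)^\top UW$. Then $\Pi_x=QUW$, where $Q=\Pi_xM^{+}(UW)^\top$ has operator norm at most $x^{-1/2}$. With $H=\operatorname{diag}h(x)$,
$$|h(x)|^2=\operatorname{tr}(QUWH)\le\|QU\|_F\|WH\|_F\le x^{-1/2}\gamma\,|h(x)| .$$
Hence $|h(x)|^2\le\min(n,\gamma^2/x)$. Splitting the integral at $1/n$ gives (3).

*Step 2.* For $\Delta\in\mathbb R^n$ put $T(\Delta)=\sum\Delta_iT_i$. Let $\Gamma$ have independent centered Gaussian coordinates with variances at least $c\theta$, and put $\Gamma_i'=\Gamma_i/\operatorname{Var}\Gamma_i$. The matrix
$$\mathbb E\nabla^2F(x+\Gamma)=\mathbb E\bigl[\Gamma'\,\nabla F(x+\Gamma)^\top\bigr]$$
is symmetric. It therefore has the same inner product with $\operatorname{diag}\Delta$ as with $T(\Delta)$. For all $x$ and $\Delta$, this gives
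$$\Bigl|\sum_i\Delta_i\,\mathbb E\partial_{ii}F(x+\Gamma)\Bigr|\le\mathbb E\max_a|\langle\Gamma',T(\Delta)a\rangle|\lesssim\theta^{-1/2}\max_a|T(\Delta)a| . \tag{4}$$
If the $\Delta_i$ are independent, centered and bounded by $C$, then (3) and the bounded differences inequality give
$$\mathbb E\max_a|T(\Delta)a|\lesssim\gamma. \tag{5}$$

*Step 3.* Take $\xi$, $G$, a copy $G'$ of $G$, and fair coins $\beta_i\in\{0,1\}$, all independent. Products of vectors are coordinatewise. We show that
$$|\mathbb EF(G)-\mathbb EF(\beta G+(1-\beta)\xi)|\lesssim\gamma \tag{6}$$
by comparing both terms with $\mathbb EF(\zeta)$, where $\zeta=G/\sqrt2+(1-\beta)\xi$.

Let $\varphi_i$ and $\psi_i$ be the densities of $G_i/\sqrt2$ and $\zeta_i$. Integration by parts gives $\mathbb E\zeta_ig(\zeta_i)=\mathbb E\tau_i(\zeta_i)g'(\zeta_i)$, where
$$\tau_i(x)=\frac{\sigma_i^2}2\Bigl(1+\frac1{\psi_i(x)}\int_{-\eta_i}^{1-\eta_i}\varphi_i(x-y)\,dy\Bigr).$$
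In particular $\mathbb E\tau_i(\zeta_i)=\sigma_i^2$. For $y$ in the interval of integration, the endpoint $y'$ nearer to $x$ satisfies $(x-y')^2\le(x-y)^2+1$. So $\varphi_i(x-y)\le C\varphi_i(x-y')\le C\psi_i(x)$, and $\tau_i$ is bounded.

The derivatives in $\theta$ of
$$\mathbb EF\bigl(\sqrt{1-\theta}\,\zeta+\sqrt\theta\,G'\bigr)\quad\text{and}\quad\mathbb EF\bigl((1-\beta)\xi+\sqrt{1-\theta}\,\beta G+\sqrt{\theta/2}\,G'\bigr)$$
both have the form $\frac12\mathbb E\sum_i\Delta_i\partial_{ii}F$. In the first, $\Delta_i=\sigma_i^2-\tau_i(\zeta_i)$. In the second, $\Delta_i=\sigma_i^2(\frac12-\beta_i)$. Condition on everything except $G'$, apply (4) and (5), and integrate over $0<\theta<1$. This proves (6).

*Step 4.* Start from $G$. In each of $\lceil\log_2n\rceil$ rounds, replace every remaining Gaussian coordinate by $\xi_i$ with probability $1/2$. The factorization of $\mathcal A$ restricts to any set of coordinates, so (6) applies conditionally to each round. The expected number of Gaussian coordinates left at the end is at most one, and replacing these changes $\mathbb EF$ by at most a constant. □

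**3. Fitted noise is rarely large.** We now prove Theorem 1. Put
$$r=n^{-\rho},\qquad t=r^{1-\alpha},\qquad\Lambda=nrt, \tag{7}$$
so that $\lambda=\Lambda\log^\kappa n$. Define $N$ by $\Lambda N=(nN^2)^{p/(2+p)}$, that is,
$$N^{2-p}=n^{\rho(2-\alpha)(2+p)-2}.$$
Since $\rho$ exceeds (2), $N\to\infty$. The two upper bounds on $\rho$ in Theorem 1 are equivalent, respectively, to
$$N^p\le\Lambda t^p,\qquad n^{1-1/p}N\le\Lambda . \tag{8}$$

The first lemma uses the link between discrepancy and voting classifiers found in [2].

LEMMA 4. *Let $1/n\le\tau\le R\le2n$. On any set of at most $2n$ points, the ball $\{\|f\|\le R\}$ has a sup-norm $\tau$-net whose log-cardinality is $\lesssim(R/\tau)^p$.*

PROOF. Suppose the ball shatters $m$ of the points with margin $\tau/4$. Take the signs $\varepsilon$ given by D($p$), and functions $f_\pm$ in the ball realizing $\pm\varepsilon$. Then
$$m\tau/2\le\sum_i\varepsilon_i(f_+-f_-)(x_i)\lesssim Rm^{1-1/p},$$
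so $m\lesssim(R/\tau)^p$. By [1], if $m$ is the largest such number, there is a $\tau$-net of log-cardinality at most $C(1+m)\log^2(nR/\tau)$. □

Condition on $X_1,\dots,X_n$. Let $\mathcal A$ be the set of vectors $(g(X_i))_{i\le n}$, $g\in\mathcal G$, and let $E$ be its span. For $u\in E$, let $\|u\|$ be the least norm of a function with these values. Put
$$m_u(\tau)=\sum_i|u_i|^{2-p}\mathbf 1\{|u_i|>\tau\},\qquad\mathcal T=\{2^j/n:j\ge0\}.$$

LEMMA 5. *Let $v$ be a random vector with $\mathbb P\{|\langle v,z\rangle|>x|z|\}\le2e^{-cx^2}$ for all $z$ and $x>0$. With probability at least $1-1/n$, for every $u\in E$ with $\|u\|\le N$ and every $\tau\in\mathcal T$ there is a vector $s=s(u,\tau)$ such that*

(i) *$s_iu_i\ge0$ and $|u_i-s_i|\le3\tau$ for all $i$, and $s_i=0$ whenever $|u_i|\le\tau$;*

(ii) *$|\langle v,s\rangle|\lesssim(N^pm_u(\tau))^{1/2}$.*

PROOF. For $\tau\ge N$ take $s=0$. Otherwise choose $u'$ within $\tau$ of $u$ in a fixed net from Lemma 4, and put $s_i=\operatorname{sign}(u_i')(|u_i'|-2\tau)_+$. This gives (i).

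The difference $s(u,\tau)-s(u,2\tau)$ has coordinates bounded by $9\tau$, and they vanish where $|u_i|\le\tau$. Its squared length is therefore at most $81\tau^pm_u(\tau)$. It ranges over a fixed set of log-cardinality $\lesssim(N/\tau)^p$. A union bound gives (ii) for all such differences. Now sum over the $O(\log n)$ scales above $\tau$, using that $m_u$ is nonincreasing. □

PROOF OF THEOREM 1. Write $f_i^*=f^*(X_i)$, $\eta_i=\eta(X_i)$, $\sigma_i^2=\eta_i(1-\eta_i)$ and $\xi_i=\mathbf 1\{Y_i=1\}-\eta_i$. Let
$$b_i(x)=\log(1+e^{f_i^*+x})-\log(1+e^{f_i^*})-\eta_ix .$$
This function is convex, with $b_i(0)=b_i'(0)=0$ and $b_i''(0)=\sigma_i^2$. Also $|b_i'|,|b_i'''|\le1$, and $b_i''\ge c$ on $[-2,2]$. Fix $\epsilon\in(0,1)$ such that $b_i(x)\ge2\epsilon\min(x^2,|x|)$ for all $x$.

In terms of $u=(f(X_i)-f_i^*)_{i\le n}$, the objective (1) is a constant plus $\sum b_i(u_i)-\langle\xi,u\rangle+\lambda\|f^*+u\|$. By A1, the vector $\hat u$ corresponding to $\hat f$ minimizes
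$$\Phi(u)=\sum_ib_i(u_i)-\langle\xi,u\rangle+\lambda\|u\|$$
over $E$ to within $2B\lambda$.

By [16], any matrix with $m\ge2$ rows has a factorization as in Proposition 3, with $\gamma$ at most $C\log m$ times the largest discrepancy of a subset of its columns. Hence D($p$) and Proposition 3 give a Gaussian vector $G$ such that
$$Z=\max_{a\in\mathcal A}|\langle a,\xi-G\rangle|\qquad\text{satisfies}\qquad\mathbb EZ\lesssim n^{1-1/p}. \tag{9}$$

Let $\tilde u$ minimize $\frac12\sum\sigma_i^2u_i^2-\langle G,u\rangle+\lambda\|u\|$ over $E$, and put $v_i=\sigma_i^2\tilde u_i$. The map $G\mapsto v$ is odd. By strong convexity it is $C$-Lipschitz, whatever the value of $\lambda$. Gaussian concentration then shows that $v$ satisfies the hypothesis of Lemma 5. We work on the event, of probability $1-O(1/n)$, that the conclusion of that lemma holds for $\xi$, $G$ and $v$, and that $\max|G_i|\le\log n$.

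*Step 1: $\|\hat u\|\le N$ and $\|\tilde u\|\le N$.* If $\|\hat u\|>N$, convexity gives a vector $u$ with $\|u\|=N$ and $\Phi(u)\le2B\lambda$. Put $H=\sum\min(u_i^2,|u_i|)$. Hölder's inequality gives $m_u(0)\le n^{p/2}H^{1-p/2}+H$. By Lemma 5 with $\tau=1/n$,
$$\langle\xi,u\rangle\lesssim1+\bigl(N^pn^{p/2}H^{1-p/2}\bigr)^{1/2}+(N^pH)^{1/2}.$$
Since $\sum b_i(u_i)\ge2\epsilon H$, Young's inequality yields
$$\lambda(N-2B)\lesssim(nN^2)^{p/(2+p)}+N^p\lesssim\Lambda N .$$
The implied constants do not depend on $\kappa$, so this is false for a large enough $\kappa$. The same argument applies to $\tilde u$. Fix such a $\kappa$; from now on $\lambda\lesssim\Lambda$.

*Step 2: the tail of $\tilde u$.* Take $s=s(\tilde u,\tau)$. By (i) and (ii),
$$\tau^pm_{\tilde u}(4\tau)\le\sum_{|\tilde u_i|>4\tau}\tilde u_i^2\le C\langle v,s\rangle\lesssim\bigl(N^pm_{\tilde u}(\tau)\bigr)^{1/2}.$$
Let $A=\max_{\tau\in\mathcal T}\tau^{2p}m_{\tilde u}(\tau)$. The two smallest scales contribute at most $CN$, and the display bounds the others. Thus $A\lesssim N+(N^pA)^{1/2}$, so $A\lesssim N^p$. It follows that
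$$\#\{i:|\tilde u_i|>\tau\}\lesssim\frac{N^p}{\tau^{2+p}}\quad(\tau\ge1/n),\qquad\sum_i\min(\tilde u_i^4,|\tilde u_i|)\lesssim N^p, \tag{10}$$
where the second bound is a dyadic sum of the first.

*Step 3: $\hat u$ is close to $\tilde u$.* Optimality of $\tilde u$ gives $\lambda\|\hat u\|-\lambda\|\tilde u\|\ge\langle G-v,\hat u-\tilde u\rangle$. Combining this with $\Phi(\hat u)\le\Phi(\tilde u)+2B\lambda$, we get
$$\sum_i\bigl[b_i(\hat u_i)-b_i(\tilde u_i)\bigr]-\langle v,\hat u-\tilde u\rangle\le2NZ+2B\lambda . \tag{11}$$

Because $b_i$ grows only linearly, the large coordinates need separate treatment. Take $\tau\in\mathcal T\cap[1,2)$ and $s=s(\hat u,\tau)$, and define
$$\Psi_i=b_i(\hat u_i)-b_i(\tilde u_i)-v_i(\hat u_i-s_i-\tilde u_i)-\epsilon|\hat u_i|\mathbf 1\{|\hat u_i|>\tau\}.$$
We have $m_{\hat u}(\tau)\le\sum|\hat u_i|\mathbf 1\{|\hat u_i|>\tau\}$. So (11), (ii) and Young's inequality give $\sum\Psi_i\lesssim NZ+\Lambda+N^p$. We claim that
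$$\Psi_i\ge c\min\{1,(\hat u_i-\tilde u_i)^2\}-C\min(\tilde u_i^4,|\tilde u_i|). \tag{12}$$

Since $|\hat u_i-s_i|\le6$ and $v_i\tilde u_i\ge0$, we always have $\Psi_i\ge\epsilon\mathbf 1\{|\hat u_i|>\tau\}-7|\tilde u_i|$. This proves (12) if $|\tilde u_i|\ge\epsilon/14$, and also if $|\tilde u_i|<\epsilon/14$ and $|\hat u_i|>\tau$. In the remaining case $s_i=0$ and both values lie in $[-2,2]$. As $|b_i'(\tilde u_i)-v_i|\le\tilde u_i^2$, we then have
$$\Psi_i\ge c(\hat u_i-\tilde u_i)^2-\tilde u_i^2|\hat u_i-\tilde u_i|,$$
and (12) follows again.

Summing (12) and using (8) and (10), we obtain $\sum\min\{1,(\hat u_i-\tilde u_i)^2\}\lesssim NZ+\Lambda$. A second use of (8) and (10) gives
$$\#\{i:|\hat u_i|>2x\}\lesssim(NZ+\Lambda)/x^2,\qquad t/(5B)\le x\le B. \tag{13}$$

*Step 4: a new observation.* We use Bartlett's relative margin bound [4]. For a class of real functions $\phi$ and $x>0$, it states that with probability at least $1-1/n$, every $\phi$ in the class satisfies
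$$P\{\phi>4x\}\le2P_n\{\phi>2x\}+C\log(n\mathcal N)/n.$$
Here $P_n$ is the empirical measure, and $\mathcal N$ is the largest sup-norm $x$-covering number of the class on $2n$ points.

Apply this to the functions $|f-f^*|$ with $\|f\|\le N+B$. The norm of a minimizer equals the norm of its vector of sample values, so by Step 1 this ball contains $\hat f$. For $x$ as in (13), Lemma 4 and (8) give $\log\mathcal N\lesssim\Lambda$. Also $N\,\mathbb EZ\lesssim\Lambda$ by (8) and (9). Averaging over the sample, including the exceptional events, we get
$$\mathbb P\{|\hat f(X)-f^*(X)|>4x\}\lesssim\frac{\Lambda}{nx^2}=\frac{rt}{x^2}. \tag{14}$$

Finally, $|2\eta-1|\le|f^*|$, so
$$\mathbb EL(\hat f)-L^*\le\mathbb E\bigl[|f^*(X)|\,\mathbf 1\{|\hat f(X)-f^*(X)|\ge|f^*(X)|\}\bigr].$$
By A2, the set $\{|f^*|<t/B\}$ contributes at most $tr^\alpha=r$. By (14) with $x=2^jt/(5B)$, the set $\{2^jt/B\le|f^*|<2^{j+1}t/B\}$ contributes $\lesssim2^{-j}r$. Summing over $j\ge0$ completes the proof. □

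**4. A common plan for the lower bounds.** Put $V=1$ in case (a), so that $p=2V/(V+1)$ in both cases, and define $r,t,\Lambda$ by (7). Logarithms can be absorbed by decreasing $\rho$. It therefore suffices to prove a lower bound $cr/\log n$ for every $\rho$ slightly above $\rho_p(\alpha)$.

Call a quantity *large* if it exceeds a fixed positive power of $n$. The four quantities
$$\Lambda t^p,\qquad\frac n{\Lambda^2},\qquad n\Bigl(\frac{\Lambda^2}n\Bigr)^V,\qquad\frac{n^V}{t\,\Lambda^{2V+1+1/p}} \tag{15}$$
are large exactly when, respectively,
$$\rho<\frac1{2+p-(1+p)\alpha},\qquad\rho>\frac1{2(2-\alpha)},\qquad\rho<\frac1{p(2-\alpha)},\qquad\rho>\rho_p(\alpha).$$
The first three inequalities hold at $\rho=\rho_p(\alpha)$, so we may assume all four.

The distribution of $X$ has three kinds of atoms.

- There are $M=\lfloor1/t\rfloor$ *triples* $(z^-,z,z^+)$. Each of their atoms has mass $r/(12\log n)$, and $f^*(z)=t$, $f^*(z^\pm)=-t$.
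- There are $J$ *fragile* atoms, where $c\Lambda\le J\le\Lambda/4$. Each has mass $1/(nt^2)$, and $f^*=t$ there.
- There are $k\asymp(n/\Lambda^2)^V$ *bulk* atoms. They share the remaining mass equally, and $f^*=1$ there.

The first two kinds have total mass at most $r^\alpha/2$, so A2 holds. Misclassifying such an atom costs $\tanh(t/2)\ge t/3$ times its mass. Thus one error in each triple costs at least $cr/\log n$, and $cJ$ errors on fragile atoms cost at least $cr$. We show that the former occurs for $\lambda>\lambda_0$ and the latter for $\lambda\le\lambda_0$, where
$$\lambda_0=\Lambda/\log n .$$

Let $n_z$ be the number of observations at $z$, and $\hat\eta_z$ the fraction of them labeled $+1$. With probability tending to one, every atom with a large expected count has $n_z$ within a factor two of its mean and satisfies
$$|\hat\eta_z-\eta(z)|\le C\sqrt{\log n/n_z}. \tag{16}$$
By (15) this covers the triples, the bulk and, when $\alpha<1$, the fragile atoms. We assume this event, as well as the events of probability tending to one introduced later. None of them depends on $\lambda$.

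Restrict $\mathcal G$ to the finite support of $X$. Any $\hat f\in\mathcal M_n$ remains a minimizer, and we fix a representation of it with least total weight. The derivative of the empirical cost with respect to the value at $z$ is
$$D_z(s)=n_z(\pi(s)-\hat\eta_z),$$
which is nondecreasing in $s$. If adding $\delta h$ to $\hat f$ raises its norm by at most $a\delta$ for small $\delta>0$, then optimality gives
$$\sum_zh(z)D_z(\hat f(z))\ge-a\lambda. \tag{17}$$

Both examples have the following property at each triple. Up to sign, exactly one base classifier $g$ separates $z^-$ from $z$, and exactly one classifier $g'$ separates $z$ from $z^+$. Moreover, they can be signed so that $g-g'=2\cdot\mathbf 1_z$.

Suppose that a triple is classified correctly. Then $\hat f(z)\ge0>\hat f(z^\pm)$, so $g$ has positive weight and $g'$ has negative weight. Hence (17) applies with $h=-\mathbf 1_z$ and $a=-1$, and it gives $D_z(0)\le D_z(\hat f(z))\le-\lambda$. On the other hand, $n_zt^2$ is large, so $|\hat\eta_z-\frac12|\le2t$ and
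$$|D_z(0)|\le2tn_z\le\lambda_0/3.$$
Thus every triple contains an error when $\lambda>\lambda_0$. It remains to construct the examples and treat $\lambda\le\lambda_0$.

**5. Stumps in the plane.**

PROOF OF THEOREM 2(a). Let all coordinates after the second be constant. Put $J=\lfloor\Lambda/4\rfloor$, $\ell=\lceil n/\Lambda^3\rceil$ and $k=J\ell$. The bulk atoms are $(i,i)$ for $1\le i\le k$. The fragile atoms are $(j\ell,0)$ for $1\le j\le J$. The triples are $(-3m-1,0)$, $(-3m,0)$, $(-3m+1,0)$ for $1\le m\le M$.

Let $f^*$ be $t+(1-t)\mathbf 1\{x^{(2)}>0\}$ minus $2t$ times the indicators of $2M$ short intervals in $x^{(1)}$, placed around the outer atoms of the triples. Its norm is at most $1+4Mt\le5$.

Let $g_{a,i}(x)$ be $1$ if $x^{(a)}>i$ and $-1$ otherwise. On the support, only $a\in\{1,2\}$ and integers $i$ are needed, and the property required in Section 4 holds. Let $w_{a,i}$ be the weight of $g_{a,i}$ in $\hat f$. Put $x_i=\hat f(i,i)$ and $y_j=\hat f(j\ell,0)$, and let $I_j=\{j\ell,\dots,(j+1)\ell-1\}$ for $1\le j<J$. Then
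$$x_{i+1}-x_i=2(w_{1,i}+w_{2,i}),\qquad y_{j+1}-y_j=2\sum_{i\in I_j}w_{1,i}. \tag{18}$$

*The bulk is overfitted.* Each bulk count is of order $\Lambda^2$, and $\ell$ is large by (15). Condition on the $X$'s. By the Berry–Esseen theorem, the difference of $\hat\eta$ at two consecutive bulk atoms exceeds $1/\Lambda$ with probability at least $c$. The same is true of its negative. Apply Hoeffding's inequality to disjoint pairs. With probability tending to one, every block $I_j$ contains at least $c\ell$ differences of each kind.

The indicator of $(i,i)$ is $(g_{2,i-1}-g_{2,i})/2$. So for $\lambda\le\lambda_0$, (17) gives
$$|\pi(x_i)-\hat\eta_{(i,i)}|\le C\lambda_0/\Lambda^2=o(1/\Lambda).$$
The function $\pi$ is increasing and 1-Lipschitz, and $\ell/(\Lambda t)$ is large by (15). With $U=t\log^2n$, it follows that for every $j$ and both signs,
$$\sum_{i\in I_j}(x_{i+1}-x_i)_\pm\ge c\ell/\Lambda\ge U. \tag{19}$$

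*Weight can move between the coordinates.* Write $D_j$ for $D_{(j\ell,0)}$, and put $S_j=\sum_{m>j}D_m(y_m)$, so that $S_J=0$. For $i\in I_j$, the function $h_i=(g_{1,i}-g_{2,i})/2$ is the indicator of the fragile atoms with index above $j$. Likewise $h_0$ is the indicator of all the fragile atoms, so $|S_0|\le\lambda_0$.

Suppose $y_{j+1}-y_j<U$. By (18) and (19), some $i\in I_j$ has $w_{1,i}<(w_{1,i}+w_{2,i})_+$. Then $w_{1,i}<0$ or $w_{2,i}>0$, so adding a small positive multiple of $h_i$ does not increase the norm. By (17), $S_j\ge0$. Together with the symmetric argument, this shows that for $1\le j<J$,
$$S_j<0\ \Rightarrow\ y_{j+1}\ge y_j+U,\qquad S_j>0\ \Rightarrow\ y_j\ge y_{j+1}+U. \tag{20}$$

*The fragile atoms follow their labels.* Call $j$ *misleading* if $D_j(0)\ge1/t$. With probability tending to one, at least $cJ$ indices are misleading, and
$$\sum_j(D_j(U))_-\le1/2. \tag{21}$$

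To see this for $\alpha<1$, note that the counts are of order $t^{-2}$. Given the $X$'s, the $D_j(0)$ are independent, with means at least $-1/(2t)$ and standard deviations of order $1/t$. The Berry–Esseen theorem and the law of large numbers give the first claim. By (16), all $D_j(U)$ are positive.

For $\alpha=1$, a second moment calculation shows that at least $cJ$ fragile atoms receive exactly two observations. Each of these is misleading with probability $\pi(-1)^2$, independently. The left side of (21) is at most $ne^{-U}$.

Now let $j$ be misleading with $y_j\ge0$. Let $j_+$ be the smallest index at least $j$ with $S_{j_+}\ge0$. Let $j_-$ be the largest index in $\{2,\dots,j\}$ with $S_{j_--1}\le0$, or $1$ if there is none. By (20), $y_m\ge U$ for every $m\ne j$ in $[j_-,j_+]$. If this interval contains $\nu\ge1$ misleading indices, then (21) gives
$$\frac{\nu-1/2}t\le\sum_{m=j_-}^{j_+}D_m(y_m)=S_{j_--1}-S_{j_+}\le S_{j_--1}.$$
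This forces $j_-=1$ and $\nu\le t\lambda_0+1/2=o(J)$. So $j$ is among the first $o(J)$ misleading indices. All the other misleading atoms have $y_j<0$ and are misclassified. □

**6. Hyperplanes over finite fields.** Let $\mathcal X_0$ be the disjoint union of the spaces $\mathbb F_q^V$ over all primes $q$. Let $\mathcal G_0$ consist of the functions $\pm(2\cdot\mathbf 1_H-1)$, where $H$ is empty or is an affine hyperplane in one of these spaces.

Take $\mathcal X$ to be the disjoint union of $\mathbb N$ and two copies $\mathcal X_1,\mathcal X_2$ of $\mathcal X_0$. The class $\mathcal G$ contains two types of functions:

- *product classifiers*, which equal any member of $\mathcal G_0$ on $\mathcal X_1$, any member of $\mathcal G_0$ on $\mathcal X_2$, and a constant sign on $\mathbb N$;
- *thresholds* $2\cdot\mathbf 1_{\{1,\dots,i\}}-1$, for $i\ge0$.

A nonempty trace of a hyperplane on a finite set is determined by the affine span of at most $V$ points of that set. So $\mathcal G_0$ has $O(m^V)$ traces on $m$ points, and $\mathcal G$ has polynomially many. Choose signs separately on the three parts, using [15] on $\mathcal X_1$ and $\mathcal X_2$ and alternating signs on $\mathbb N$. This verifies D($p$).

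Let $\|\cdot\|_0$ be the norm generated by $\mathcal G_0$ on one space $\mathbb F_q^V$. Then
$$\|u\|_0\le C\sqrt q\,|u| . \tag{22}$$
Indeed, suppose first that $u$ has mean zero, and let $u_H$ be its average over $H$. Each nontrivial character is constant on the hyperplanes of exactly one parallel class. Hence
$$u=\sum_Hu_H\mathbf 1_H,\qquad q^{V-1}\sum_Hu_H^2=|u|^2.$$
There are at most $2q^V$ hyperplanes and $\|\mathbf 1_H\|_0\le1$, so the Cauchy–Schwarz inequality gives (22). A nonzero mean adds at most $|u|$ to the norm.

PROOF OF THEOREM 2(b). By Bertrand's postulate, choose primes $q\asymp n/\Lambda^2$ and $q'$ with $c\Lambda\le(q')^V\le\Lambda/4$. The bulk is $\mathbb F_q^V\subset\mathcal X_1$. The fragile atoms form $\mathbb F_{q'}^V\subset\mathcal X_2$. The triples are consecutive in $\{1,\dots,3M\}$, and they have the property required in Section 4.

Let $f^*$ be $1$ on $\mathcal X_1$, $t$ on $\mathcal X_2$, as prescribed on the triples, and zero elsewhere. Its norm is at most $1+3Mt\le4$. Put $N=k/\Lambda$. By (15), both $tJ^{1/p}$ and $N/(tJ^{1/p})$ are large.

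Let $f^\circ=\pi^{-1}(\hat\eta)$. At each atom, this value uniquely minimizes the empirical cost. By (16) and (22),
$$\|f^\circ|_{\rm bulk}\|_0\le CN\sqrt{\log n},\qquad\|f^\circ|_{\rm fragile}\|_0\le CtJ^{1/p}\sqrt{\log n}. \tag{23}$$
Also $|f^\circ|\le Ct$ on the triples. Thus $\|f^\circ\|\le CN\sqrt{\log n}$, and $\lambda\|f^\circ\|=o(k)$ for $\lambda\le\lambda_0$.

*The bulk is overfitted.* Define the gain of $f$ as the empirical cost of $f^*$ on the bulk minus that of $f$. By Pinsker's and Chebyshev's inequalities, with probability tending to one the gain of $f^\circ$ is at least
$$2\sum_{z\in\text{bulk}}n_z(\hat\eta_z-\eta(z))^2\ge ck.$$
Comparing the objective at $\hat f$ and at $f^\circ$, we see that $\hat f$ also has gain at least $ck$.

Use the notation $\xi_i$, $b_i$, $\hat u_i$ of Section 3 for the bulk observations, and let $\bar\xi$ be the average of these $\xi_i$. Each hyperplane contains $O(\Lambda^2)$ observations. By Hoeffding's inequality, with probability tending to one,
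$$|\bar\xi|\le\sqrt{\log n/n},\qquad\max_H\Bigl|\sum_{X_i\in H}(\xi_i-\bar\xi)\Bigr|\le C\Lambda\sqrt{\log n}.$$
The gain of $\hat f$ equals
$$\sum_i(\xi_i-\bar\xi)\hat u_i+\sum_i\bigl(\bar\xi\hat u_i-b_i(\hat u_i)\bigr)\le C\Lambda\sqrt{\log n}\,\|\hat f|_{\rm bulk}\|_0+C\log n .$$
Therefore $\|\hat f|_{\rm bulk}\|_0\ge cN/\sqrt{\log n}$.

*The fragile atoms follow their labels.* At any atom $z$ of a triple, $\|\mathbf 1_z\|\le1$. So (17) gives $|\pi(\hat f(z))-\hat\eta_z|\le\lambda_0/n_z\le24t$. Since $t\to0$, it follows that $|\hat f(z)|\le Ct$.

The thresholds with $1\le i<3M$ therefore have total weight $\frac12\sum_{i<3M}|\hat f(i+1)-\hat f(i)|\le C$. On the support, all other base classifiers are product classifiers. Their total weight $R$ must then be at least $cN/\sqrt{\log n}$. We may take their weights nonnegative, because this subclass is closed under negation.

Replace the $\mathcal X_2$-component of each product classifier by a common, arbitrary mixture of members of $\mathcal G_0$. This changes neither the total weight nor the values outside $\mathcal X_2$. The thresholds contribute only a bounded constant on $\mathcal X_2$. So this operation can produce, on the fragile atoms, any function of $\|\cdot\|_0$-norm at most $R-C$. By (23), $f^\circ$ is such a function. Optimality then forces $\hat f=f^\circ$ on the fragile atoms.

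Given the $X$'s, the events $\{\hat\eta_z<1/2\}$ at these atoms are independent. Since $n_z\asymp t^{-2}$, each has probability at least $c$ by the Berry–Esseen theorem. With probability tending to one, at least $cJ$ fragile atoms are therefore misclassified. □

**7. What remains open.** For stumps, the exponent of optimally tuned regularized logit boosting is now determined for every $0<\alpha\le1$. For $p>1$ and $\alpha>2-p$, our two bounds do not meet. In that range the second inequality in (8) is the binding one, and it comes from replacing skewed noise by Gaussian noise. We do not know how much of this loss is real.

The class of Section 6 meets the discrepancy bound available for classes of VC dimension $V$, but its own VC dimension is larger. Sharpness for a prescribed VC dimension, or for trees with more than two leaves, is not proved here. The example for stumps also relies on strongly dependent coordinates, and the rate may be faster when they are independent.
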